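\documentclass[preprint,amsmath,amssymb,aps,pre]{revtex4-1}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Direct Proof of Optimality for Minimum-Power Stimuli of Spiking Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the result of Dasanayake and Li on the stimulus of least power that makes a phase-model neuron spike at a prescribed time, with or without a bound on the amplitude. The baseline velocity and the phase response curve are assumed periodic and twice continuously differentiable, the former positive and the latter with only isolated zeros. Optimality follows by factoring one quadratic polynomial and integrating the resulting inequality. No maximum principle, adjoint equation, or existence theorem for optimal controls is needed, and saturated and unsaturated arcs are handled together. The minimizer is global and unique among all square-integrable stimuli that respect the bound, including those that drive the phase backward. We recover the feasible spiking times, feedback laws, and switching phases of the sinusoidal, SNIPER, and oscillatory theta neuron models.
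\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

An injected current can advance or delay the next spike of a periodically firing neuron. In applications such as deep brain stimulation, the current should use little power and stay below a safe amplitude. Phase models \cite{Brown04} describe the neuron by a single angle, and they make this design problem explicitly solvable.

Moehlis, Shea-Brown, and Rabitz \cite{Moehlis06} treated the problem without an amplitude bound by variational methods, and obtained a unique optimal current for a given spiking time. Dasanayake and Li \cite{DL10} used Pontryagin's maximum principle to include a bound. For the sinusoidal, SNIPER, and theta neuron models, they found the range of feasible spiking times and an optimal feedback that switches between a square-root law and the bound. The same method gives the corresponding formulas for a general phase model \cite{DL11}; see also \cite{LDR11}. The extreme spiking times were also studied by Nabi and Moehlis \cite{Nabi12}.

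The derivations in \cite{DL10,DL11} set up an adjoint equation, solve for the multiplier using the constancy of the Hamiltonian, select the branch on which the phase moves forward, and check the adjoint equation again on the saturated arcs. These are necessary conditions. To conclude from them that the feedback is a global minimizer, one must also know that a minimizer exists and exclude the other extremals.

In this paper, we replace all of these steps by one algebraic identity, equation \eqref{eq:factor}, which compares an arbitrary stimulus directly with the proposed feedback. It gives optimality, uniqueness, and the derivative of the minimum power with respect to the spiking time. The rest of the proof is the intermediate value theorem applied to a monotone integral, and separation of variables for the two extreme spiking times.

The feedback laws are those of \cite{Moehlis06,DL10,DL11}, and the underlying idea is classical. Subtracting a total derivative from the cost so that it can be minimized pointwise is the method of Carath\'eodory \cite{Caratheodory} and Krotov \cite{Krotov}. It has been applied to scalar infinite-horizon problems in \cite{Kumar19}. Without a bound, our inequality is in essence the one behind the Maupertuis--Jacobi principle of mechanics. In a similar spirit, Tanaka \cite{Tanaka14} used H\"older's inequality for the different problem of optimal entrainment. Our contribution is the explicit identity for the amplitude-constrained spiking problem and the proof built on it. No result of the cited works is used in that proof.

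Section \ref{sec:problem} states the problem and the assumptions. Section \ref{sec:main} proves the theorem for a general phase model and then evaluates the formulas for the three models of \cite{DL10}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Optimal Spiking Problem}
\label{sec:problem}

The phase $\theta\in\mathbb{R}$ of a neuron driven by a current $I(t)$ obeys
\begin{equation}
\label{eq:model}
\dot\theta=f(\theta)+Z(\theta)I(t),
\end{equation}
where $f$ is the baseline velocity and $Z$ is the phase response curve (PRC). As in \cite{DL10}, we assume that $f>0$ and that the zeros of $Z$ are isolated. We take both functions to be $2\pi$-periodic and of class $C^2$, as they are in every model of \cite{DL10}. The natural period is $T_0=\int_0^{2\pi}d\theta/f$.

Fix a bound $0<M\le\infty$ and a time $0<T<\infty$. A stimulus $I\in L^2(0,T)$ is \emph{admissible} if $|I|\le M$ almost everywhere and the absolutely continuous solution of \eqref{eq:model} with $\theta(0)=0$ satisfies $\theta(T)=2\pi$. The phase is not required to be monotone. We seek
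\begin{equation}
\label{eq:problem}
E(T)=\min_{I\ \text{admissible}}\ \int_0^T I(t)^2\,dt,
\end{equation}
and we identify stimuli that agree almost everywhere.

The velocities available at a given phase lie between
\[
v_-=f-M|Z| \qquad\text{and}\qquad v_+=f+M|Z|,
\]
where we set $v_\pm=\pm\infty$ if $M=\infty$. The smallest amplitude that can stop the phase is $m=\min_{Z\ne0}f/|Z|$. Define
\[
T^M_{\min}=\int_0^{2\pi}\frac{d\theta}{v_+},
\]
which is $0$ if $M=\infty$, and distinguish two cases:
\begin{align*}
&\text{\emph{Case I:} } M\ge m, && \bar c=m^2, && T^M_{\max}=\infty;\\
&\text{\emph{Case II:} } M<m, && \bar c=\infty, && T^M_{\max}=\int_0^{2\pi}\frac{d\theta}{v_-}.
\end{align*}
The number $\bar c$ will be the upper limit of the parameter in the feedback law.

We use two facts from calculus. First, if $g$ is continuous, the chain rule for an antiderivative of $g$ shows that every admissible trajectory, monotone or not, satisfies
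\begin{equation}
\label{eq:chain}
\int_0^T g(\theta(t))\,\dot\theta(t)\,dt=\int_0^{2\pi}g(\theta)\,d\theta .
\end{equation}
Second, if $v$ is positive, continuous, and periodic, then $\dot\theta=v(\theta)$, $\theta(0)=0$ has exactly one solution, given by $t=\int_0^{\theta(t)}ds/v(s)$. It increases strictly and reaches $2\pi$ at time $\int_0^{2\pi}d\theta/v$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minimum-Power Stimulus for a Prescribed Spiking Time}
\label{sec:main}

\subsection{General Phase Model}
\label{sec:general}

For $c<\bar c$, put $a_c=f^2-cZ^2$ and let
\begin{equation}
\label{eq:vc}
v_c=\text{the point of }[v_-,v_+]\text{ nearest to }\sqrt{\max(a_c,0)}.
\end{equation}
This velocity is continuous in $(c,\theta)$ and nonincreasing in $c$. It is positive, because $a_c>0$ in Case I and $v_->0$ in Case II. It is produced by the feedback $I_c=(v_c-f)/Z$, with $I_c=0$ at the zeros of $Z$, and $|I_c|\le M$. Wherever $a_c>0$, this feedback is
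\begin{equation}
\label{eq:Istar}
I^*=\frac{-f+\sqrt{f^2-cZ^2}}{Z}=\frac{-cZ}{f+\sqrt{f^2-cZ^2}}
\end{equation}
clipped to $[-M,M]$. The second expression shows that $I_c$ is continuous at the zeros of $Z$ as well. Under $I_c$, the spiking time and the power are
\begin{equation}
\label{eq:tau}
\tau(c)=\int_0^{2\pi}\frac{d\theta}{v_c},\qquad
e(c)=\int_0^{2\pi}\frac{I_c^2}{v_c}\,d\theta .
\end{equation}

\begin{theorem}
\label{thm:main}
Under the assumptions of Section \ref{sec:problem}, an admissible stimulus exists if and only if $T^M_{\min}\le T\le T^M_{\max}$. Moreover:

(a) If $T^M_{\min}<T<T^M_{\max}$, exactly one $c<\bar c$ satisfies $\tau(c)=T$. The feedback $I_c$ generates the unique minimizer of \eqref{eq:problem}, and $E(T)=e(c)$.

(b) On this open interval, $dE/dT=c$, and $c$ has the sign of $T-T_0$.

(c) If $T=T^M_{\min}>0$, the only admissible stimulus is the one generated by $M\sgn Z(\theta)$. If $T=T^M_{\max}<\infty$, it is the one generated by $-M\sgn Z(\theta)$.
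\end{theorem}

The proof occupies the next three subsections.

\subsubsection{Optimality of the Feedback}

Fix $c<\bar c$ and define the continuous function $p=(I_c^2-c)/v_c$ of the phase. (Up to sign, it is the multiplier of \cite{DL10}.) We claim that, at every phase and for every real $I$ with $|I|\le M$, the velocity $w=f+ZI$ satisfies
\begin{equation}
\label{eq:pointwise}
I^2-c-p\,w\ \ge\ (I-I_c)^2 .
\end{equation}
If $Z=0$, both sides equal $I^2$. Otherwise, start from
\[
Z^2(I^2-c)=w^2-2fw+a_c .
\]
Taking $I=I_c$ here gives $Z^2p=v_c-2f+a_c/v_c$. Hence
\begin{align}
Z^2\,(I^2-c-p\,w)&=(w-v_c)\Big(w-\frac{a_c}{v_c}\Big)\nonumber\\
&=Z^2(I-I_c)^2+\frac{(w-v_c)(v_c^2-a_c)}{v_c}.
\label{eq:factor}
\end{align}
The last term is nonnegative by \eqref{eq:vc}. Indeed, if $v_c^2>a_c$ then $v_c=v_-\le w$, and if $v_c^2<a_c$ then $v_c=v_+\ge w$. This proves \eqref{eq:pointwise}, whatever the sign of $w$.

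Now integrate \eqref{eq:pointwise} along any admissible trajectory, on which $w=\dot\theta$. By \eqref{eq:chain}, the term $p\,\dot\theta$ contributes $\int_0^{2\pi}p\,d\theta=e(c)-c\,\tau(c)$. Therefore
\begin{equation}
\label{eq:gap}
\int_0^T I^2\,dt\ \ge\ e(c)+c\,\big(T-\tau(c)\big)+\int_0^T\big[I(t)-I_c(\theta(t))\big]^2dt .
\end{equation}
If $\tau(c)=T$, every admissible stimulus thus costs at least $e(c)$, which is the cost of $I_c$. Equality forces $I(t)=I_c(\theta(t))$ almost everywhere. Then $\dot\theta=v_c(\theta)$, and this determines the trajectory and the stimulus.

\subsubsection{Matching the Spiking Time}

The function $\tau$ is continuous and nondecreasing, and $\tau(0)=T_0$. As $c\to-\infty$, we have $v_c\uparrow v_+$ wherever $Z\ne0$, so $\tau(c)\to T^M_{\min}$ by dominated convergence. We show that $\tau(c)\to T^M_{\max}$ as $c\uparrow\bar c$.

\emph{Case I: $M\ge m$.} For $0\le c<m^2$ we have
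\begin{equation}
\label{eq:noclip}
v_-\le f-m|Z|\le\sqrt{f^2-m^2Z^2}\le\sqrt{a_c}\le f ,
\end{equation}
so no clipping occurs and $v_c=\sqrt{a_c}$. The nonnegative $C^2$ function $f^2-m^2Z^2$ vanishes at some $\theta_0$, so it is $O((\theta-\theta_0)^2)$ there. By monotone convergence,
\[
\tau(c)\ \uparrow\ \int_0^{2\pi}\frac{d\theta}{\sqrt{f^2-m^2Z^2}}=\infty .
\]

\emph{Case II: $M<m$.} As $c\to\infty$, we have $v_c\downarrow v_->0$, so $\tau(c)\to T^M_{\max}$.

By the intermediate value theorem, each $T\in(T^M_{\min},T^M_{\max})$ equals some $\tau(c)$. For this $c$, the function $v_c$ is not identically $v_+$ or $v_-$, and $v_c-f$ does not change sign. Hence $v_-<v_c<v_+$ at some phase where $Z\ne0$. At that phase $v_c=\sqrt{a_c}$ decreases strictly with $c$, so the solution $c=c(T)$ is unique. This proves (a).

As the inverse of a continuous strictly increasing function, $c(T)$ is continuous and strictly increasing, with $c(T_0)=0$. For $T<T'$ in the open interval, apply \eqref{eq:gap} to the minimizer for each of these times, using the parameter of the other. This gives
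\[
c(T)\le\frac{E(T')-E(T)}{T'-T}\le c(T'),
\]
and (b) follows.

\subsubsection{The Extreme Spiking Times}

Let $M<\infty$. Every admissible trajectory has $\dot\theta\le v_+(\theta)$, so \eqref{eq:chain} gives
\[
T^M_{\min}=\int_0^T\frac{\dot\theta}{v_+(\theta)}\,dt\le T .
\]
Equality holds exactly when $\dot\theta=v_+(\theta)$ almost everywhere. This equation has one solution, which reaches $2\pi$ at time $T^M_{\min}$. It meets the zeros of $Z$ at finitely many instants, and at almost all other instants it requires $I=M\sgn Z$. In Case II, the same argument with $\dot\theta\ge v_-(\theta)>0$ gives $T\le T^M_{\max}$, with equality exactly for $I=-M\sgn Z$. This proves (c) and, together with (a), the feasibility statement. The proof of Theorem \ref{thm:main} is complete.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Sinusoidal and SNIPER PRC Phase Models}
\label{sec:models}

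It remains to write out the formulas. In both of these models $f=\omega>0$ is constant, and
\[
Z=z_d\sin\theta\quad\text{(sinusoidal)},\qquad
Z=z_d(1-\cos\theta)\quad\text{(SNIPER)},
\]
with $z_d>0$. Let $\bar Z=\max|Z|$, which is $z_d$ and $2z_d$, respectively. Then $m=\omega/\bar Z$. Since $Z(0)=0$, the law $I^*$ is never clipped near $\theta=0$, so $\tau$ increases strictly on all of $(-\infty,\bar c)$. In the notation of \cite{DL10}, $c=\omega\lambda_0$.

\subsubsection{Unbounded Control}

If $M=\infty$, every $T>0$ is feasible. The unique optimal stimulus is the smooth feedback
\begin{equation}
\label{eq:unbounded}
I^*=\frac{-\omega+\sqrt{\omega^2-cZ^2}}{Z},\qquad\text{where}\qquad
T=\int_0^{2\pi}\frac{d\theta}{\sqrt{\omega^2-cZ^2}}
\end{equation}
determines $c<\omega^2/\bar Z^2$. By part (b), the minimum power increases strictly as $T$ moves away from $2\pi/\omega$ in either direction.

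\subsubsection{Bounded Control}

Let $M<\infty$ and consider a phase with $Z\neq0$. For $c<0$, the feedback is saturated when $a_c\ge v_+^2$, that is, when $-(c+M^2)|Z|\ge2\omega M$. For $c>0$, there is no clipping in Case I, by \eqref{eq:noclip}. In Case II, it is saturated when $a_c\le v_-^2$, that is, when $(c+M^2)|Z|\ge2\omega M$. Saturation therefore sets in at
\[
c_\pm=-M^2\pm\frac{2\omega M}{\bar Z}.
\]
Put $T^{I^*}_{\min}=\tau(c_-)$. Put $T^{I^*}_{\max}=\infty$ in Case I and $T^{I^*}_{\max}=\tau(c_+)$ in Case II.

For $T^{I^*}_{\min}\le T\le T^{I^*}_{\max}$, the optimal stimulus is \eqref{eq:unbounded}. For the other feasible times, let $\sigma=1$ if $T<T^{I^*}_{\min}$ and $\sigma=-1$ if $T>T^{I^*}_{\max}$. The optimal stimulus is then
\begin{equation}
\label{eq:switch}
I_c=\begin{cases}
I^*, & |Z|<\zeta,\\
\sigma M\sgn Z, & |Z|\ge\zeta,
\end{cases}
\qquad\qquad \zeta=\frac{2\omega M}{|c+M^2|},
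\end{equation}
with $\zeta=0$ at the extreme spiking times. Below we write $b=z_dM$. Upper signs refer to minimum times, and lower signs refer to maximum times in Case II.

\emph{Sinusoidal PRC.} Case II is $b<\omega$. In that case, the substitution $x=\tan(\theta/2)$ gives
\[
T^M_{\min,\max}=\int_0^\pi\frac{2\,d\theta}{\omega\pm b\sin\theta}
=\frac{2\pi\mp4\tan^{-1}\!\big(b/\sqrt{\omega^2-b^2}\big)}{\sqrt{\omega^2-b^2}} .
\]
In Case I, the same integral gives $T^M_{\min}=4\cosh^{-1}(b/\omega)/\sqrt{b^2-\omega^2}$ for $b>\omega$, and $T^M_{\min}=4/\omega$ for $b=\omega$. The saturation thresholds are
\[
T^{I^*}_{\min,\max}=\int_0^{2\pi}\frac{d\theta}{\sqrt{\omega^2+b(b\pm2\omega)\sin^2\theta}} .
\]
Beyond them, \eqref{eq:switch} has four switchings. With $\theta_1=\sin^{-1}(\zeta/z_d)$, it equals $\sigma M$ on $[\theta_1,\pi-\theta_1]$, $-\sigma M$ on $[\pi+\theta_1,2\pi-\theta_1]$, and $I^*$ elsewhere. The equation for $c$ reads
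\[
T=\int_0^{\theta_1}\frac{4\,d\theta}{\sqrt{\omega^2-cz_d^2\sin^2\theta}}
+\int_{\theta_1}^{\pi/2}\frac{4\,d\theta}{\omega+\sigma b\sin\theta}.
\]

\emph{SNIPER PRC.} Case II is $2b<\omega$, and
\begin{align}
T^M_{\min,\max}&=\int_0^{2\pi}\frac{d\theta}{\omega\pm b(1-\cos\theta)}=\frac{2\pi}{\sqrt{\omega^2\pm2\omega b}},\nonumber\\
T^{I^*}_{\min,\max}&=\int_0^{2\pi}\frac{d\theta}{\sqrt{\omega^2+b(b\pm\omega)(1-\cos\theta)^2}} .
\label{eq:sniper}
\end{align}
Beyond these thresholds, \eqref{eq:switch} has two switchings. With $\theta_1=\cos^{-1}(1-\zeta/z_d)$, it equals $\sigma M$ on $[\theta_1,2\pi-\theta_1]$ and $I^*$ elsewhere. The equation for $c$ reads
\[
T=\int_0^{\theta_1}\frac{2\,d\theta}{\sqrt{\omega^2-cz_d^2(1-\cos\theta)^2}}
+\int_{\theta_1}^{\pi}\frac{2\,d\theta}{\omega+\sigma b(1-\cos\theta)}.
\]
The arXiv version of \cite{DL10} prints $b-2\omega$ in place of $b-\omega$ in the maximum time \eqref{eq:sniper}. This is a misprint, since it makes the radicand negative at $\theta=\pi$ in that paper's example $\omega=z_d=1$, $M=0.3$.

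%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Theta Neuron Phase Model}
\label{sec:theta}

With $z_d>0$ and baseline current $I_b>0$, the theta neuron
\[
\dot\theta=1+\cos\theta+z_d(1-\cos\theta)(I+I_b)
\]
satisfies the assumptions of Section \ref{sec:problem}, so Theorem \ref{thm:main} applies directly. It can also be reduced to the SNIPER model, as observed in \cite{DL10}. Let $\kappa=\sqrt{z_dI_b}$. The relation $\tan(\phi/2)=\kappa\tan(\theta/2)$ defines an increasing diffeomorphism of $\mathbb{R}$ that fixes the multiples of $\pi$. The variable $y=\tan(\phi/2)$ obeys $\dot y=\kappa(1+y^2)+(z_d/\kappa)y^2I$, and therefore
\[
\dot\phi=2\kappa+\frac{z_d}{\kappa}(1-\cos\phi)\,I .
\]
The stimulus, its cost, and the spiking time are unchanged, so all the SNIPER formulas carry over with frequency $\omega=2\kappa$ and constant $z_d/\kappa$. For $z_d=1$ this constant is $2/\omega$, as in \cite{LDR11}; it is printed as $\omega/2$ in \cite{DL10}.

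%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Future Work}
\label{sec:conclusion}

For the phase models of Section \ref{sec:problem}, the minimum-power stimuli of Dasanayake and Li are certified by the factorization \eqref{eq:factor}. The amplitude bound enters the optimality argument only through the sign of its last term, so the bounded and unbounded problems have the same proof. Inequality \eqref{eq:gap} also measures the loss from using any other stimulus: the excess power is at least the integrated squared deviation from the optimal feedback.

We have not treated excitable neurons, for which $f$ changes sign, or the charge-balanced constraint of \cite{DL11}. The latter adds a term linear in $I$ to the cost and a second constant to be matched. It would be of interest to carry out that matching by an equally elementary argument.

\end{document}
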